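\documentclass[a4paper]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ex}{\operatorname{ex}}

\title{Near-Optimal List-Decodable Regression for Sub-Gaussian Covariates via Gaussian Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponent of list-decodable linear regression with well-conditioned sub-Gaussian covariates, up to logarithmic factors in the inlier fraction $\alpha$. With no anti-concentration and no batches, the shortest possible list and the best possible running time in large dimension $d$ are both $d^{\tilde\Theta(1/\alpha^2)}$. The lower bound is unconditional. The error of our algorithm, $\tilde O(\sigma/\alpha)$, is also near-optimal. If sub-Gaussianity is weakened to dimension-free bounds on all moments, no list of polynomial size suffices.
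\end{abstract}

\section{Introduction}

In \emph{list-decodable linear regression} (LDR), a learner receives $n$ points in $\R^d\times\R$. Only an $\alpha$-fraction of them, with $\alpha\in(0,1/2]$, are i.i.d.\ draws from the model
\[
y=\ip{\ell^\star}{x}+\xi,\qquad \E[x]=0,\qquad \E[\xi^2]\le\sigma^2 .
\]
An adversary chooses the rest and can plant regressors of its own. The learner therefore returns a list $\mathcal L$, and wants both
\[
|\mathcal L|\qquad\text{and}\qquad \min_{\hat\ell\in\mathcal L}\|\hat\ell-\ell^\star\|
\]
to be small. The established algorithms for general $\ell^\star$ need either certifiably anti-concentrated covariates~\cite{KKK,RY,BKRTV} or data that arrive in batches~\cite{DJKS,DKKLP}. Anti-concentration fails for binary, categorical and sparse features. Pourali, Hashemian and Ardeshir-Larijani~\cite{PHA} proposed to drop both requirements and to assume only that $x$ is sub-Gaussian. The list size $O(1/\alpha)$ that they state is impossible in that model (Section~\ref{sec:lower}). Their question remains: if sub-Gaussianity is all one knows, how long must the list be, and how long does it take to find?

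In this paper, we answer both parts. The algorithm builds a \emph{probe} from the data. A probe is an efficient test that tells a standard Gaussian vector from one shifted towards the unknown regressor. The gradient of the smoothed test at a random point then gives a direction of improvement.

Conceptually, a sub-Gaussian vector behaves like a scale mixture of Gaussians along every direction that no probe detects. We prove this up to frequency $\omega$, using shifts of squared length about $\omega^2\log d$. A hyperplane that carries an $\alpha$-fraction of the data is visible at frequency about $1/\alpha$, so some probe detects its direction. A random Gaussian vector imitates the required shift with probability $d^{-\tilde O(1/\alpha^2)}$, and this is the source of the exponent. Below, $K$ is the sub-Gaussian constant of Section~\ref{sec:notation} and $C$ is an absolute constant.

\begin{theorem}\label{thm:intro}
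Let $\Lambda=(K\log(2/\alpha))^{C}$ and $B=2^{\Lambda/\alpha^4}d^{\Lambda/\alpha^2}$. Given $n\ge d^{\Lambda/\alpha^2}$ samples, Algorithm~\ref{alg} runs in time $\mathrm{poly}(n)\,B$ and outputs at most $B$ vectors. With probability at least $0.9$, one of them satisfies
\[
\|\hat\ell-\ell^\star\|\le K^C\sigma\sqrt{\log(2/\alpha)}\,/\alpha .
\]
Conversely, let $\alpha\le1/20$ and $n\ge8/\alpha$. Already for $\sigma=0$ and an absolute constant $K$, every algorithm with a finite error guarantee needs lists of size $\frac12\binom{d}{\lfloor 1/(400\alpha^2)\rfloor}$.
\end{theorem}

Recovery is exact when $\sigma=0$, and no bound depends on $\|\ell^\star\|$. A list has to be written down, so the exponent of the running time is near-optimal among all algorithms. If time is unrestricted, the same list size and error are attained with $K^Cd\log(2/\alpha)/\alpha^3$ samples (Theorem~\ref{thm:sample}).

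Sections~\ref{sec:notation} and~\ref{sec:prev} fix the model and discuss earlier work. Section~\ref{sec:probe} defines probes, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and Assumptions}\label{sec:notation}

We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a polynomial $f$, $\|f\|_1$ is the sum of the absolute values of its coefficients. The letters $g,g',\gamma$ denote standard Gaussian vectors in $\R^d$. The Hermite polynomials and the truncated exponential are given by
\[
e^{\theta X-\theta^2V/2}=\sum_{j\ge0}H_j(X;V)\frac{\theta^j}{j!},
\qquad
\ex_r(z)=\sum_{0\le j<r}\frac{z^j}{j!}.
\]
The absolute constants $c,C>0$ may differ between occurrences, and so may the exponent in $\Lambda=(K\log(2/\alpha))^C$. We take $d,K\ge2$.

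A set $\mathcal I$ of $m=\alpha n$ indices holds i.i.d.\ inliers. We assume that $m$ is an integer, decreasing $\alpha$ slightly if necessary. The other points may depend arbitrarily on the inliers. The inliers satisfy
\[
\E[x]=0,\qquad \E[xx^\top]\succeq I,\qquad \E\,e^{\ip xu^2/K^2}\le2\ \text{ for all unit }u,\qquad \E[\xi^2]\le\sigma^2 .
\]
The noise may depend on $x$, and the algorithm knows only $\alpha$ and $K$. In the notation of~\cite{PHA}, $K=K_x\sqrt{\kappa(\Sigma)}$ once $\lambda_{\min}(\Sigma)$ is normalized to $1$. We put $\xi_i=y_i-\ip{x_i}{\ell^\star}$ for \emph{every} point, outliers included. As is customary for sum-of-squares algorithms, we count real arithmetic operations and treat semidefinite programs as solvable in polynomial time.

Van Handel's form of Talagrand's comparison theorem~\cite[Theorem~1.1]{vH} states that such an $x$ satisfies $\E f(x)\le\E f(CKg)$ for every convex $f$. We divide all covariates by $2CK$. This multiplies $\ell^\star$ by $2CK$, and undoing it only shrinks the error. From now on,
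\begin{equation}\label{eq:cx}
\E f(x)\le \E f(g/2)\quad\text{for all convex }f .
\end{equation}
The Paley--Zygmund inequality gives a number $\mu=cK^{-4}$ such that
\begin{equation}\label{eq:pz}
\Pr[\,|\ip xu|\ge4\mu\,]\ge5\mu\quad\text{for all unit }u .
\end{equation}

\section{Previous Works}\label{sec:prev}

Work on LDR has followed two lines. The first assumes anti-concentration. Karmalkar, Klivans and Kothari~\cite{KKK} and Raghavendra and Yau~\cite{RY} obtained lists of dimension-free size from sum-of-squares certificates of anti-concentration, which Gaussians possess. Ivkov and Kothari~\cite{IK} obtained exact recovery and allowed an unknown covariance. Bakshi et al.~\cite{BKRTV} reached anti-concentrated bounded product distributions and related laws in quasi-polynomial time. The paper~\cite{KKK} also treats Boolean regressors on the hypercube, and shows that $d$ candidates can be necessary without anti-concentration. We know of no published result that determines the list size for the sub-Gaussian class.

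The second line assumes batches that are entirely clean or entirely arbitrary~\cite{DJKS,DKKLP}. It avoids the statistical query bound $d^{\Omega(1/\sqrt\alpha)}$ of Diakonikolas et al.~\cite{DKPPS}. The same authors gave an inefficient estimator for Gaussian covariates with error $O(\sigma\sqrt{\log(1/\alpha)}/\alpha)$, which our algorithm matches for every constant $K$. The paper~\cite{PHA} seeks to synthesize batches by expander hashing. We take its problem and use none of its lemmas.

\begin{table}[h]
\centering\scriptsize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
&\textbf{Assumptions}&\textbf{Samples}&\textbf{List size}&\textbf{Running time}\\\hline
Sum of squares~\cite{KKK,RY}&Gaussian&$d^{O(1/\alpha^4)}$&independent of $d$&$d^{O(1/\alpha^8)}$\\
Beyond Gaussians~\cite{BKRTV}&anti-concentrated, near-product&$d^{O_\alpha(\log d)}$&$O(1/\alpha)$&$n^{O_\alpha(\log d)}$\\
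Batches~\cite{DJKS}&batch size $\tilde\Omega(1/\alpha)$&polynomial&$O(1/\alpha^2)$&polynomial\\
Lower bound~\cite{KKK}&no anti-concentration&any&$\ge d$&\\\hline
\textbf{Theorem~\ref{thm:main}}&sub-Gaussian&$d^{\tilde O(1/\alpha^2)}$&$d^{\tilde O(1/\alpha^2)}$&$d^{\tilde O(1/\alpha^2)}$\\
\textbf{Theorem~\ref{thm:lower}(a)}&sub-Gaussian&any&$d^{\Omega(1/\alpha^2)}$&$d^{\Omega(1/\alpha^2)}$\\
\textbf{Theorem~\ref{thm:lower}(c)}&all moments bounded&any&$d^{\Omega(\log d)}$&$d^{\Omega(\log d)}$
\end{tabular}
\vspace{5pt}
\caption{Bounds for constant $K$, with $d$ large in terms of $\alpha$.}
\end{table}

Several of our tools come from elsewhere. Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPT} brought Talagrand's theorem into sum-of-squares proofs. We use the coupling of Hua, Song and Tudose~\cite{HST}, stochastic localization~\cite{Eldan,LV}, and Buchholz's proof of the operator Khintchine inequality~\cite{Buch}. Forcing overlap with the inliers by minimizing a norm of the weights is from~\cite{KKK,RY}. Our rounding combines the lucky Gaussian contractions of tensor decomposition~\cite{MSS} with the Lipschitz property of Gaussian smoothing~\cite{Salman}. Skipping a range of scales by fitting the points with small residuals appears in~\cite{MLR}. Finally, Letwin, Reis and Rothvoss~\cite{LRR} count short lattice vectors through spaces of low-degree polynomials. That argument suggested our approach, although there is no lattice here.

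\section{Gaussian Probing}\label{sec:probe}

Fix an even integer $k$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $k$ in $u\in\R^d$ such that $\pE1=1$, $\pE q^2\ge0$ and $\pE[(\|u\|^2-1)q]=0$ whenever the degrees allow. Evaluation at a unit vector is an example. We write $f\le_kf'$ if $\pE f\le\pE f'$ for all $\pE$. Equivalently, $f'-f$ is a sum of squares modulo $\|u\|^2-1$, which is a semidefinite constraint of size $d^{O(k)}$.

We use three standard facts. First, $|\pE f|\le\|f\|_1$. Second, nonnegative univariate polynomials are sums of squares. Third, for even $b\le k$ the function $z\mapsto\pE\ip zu^b$ is at most $\|z\|^b$, and it is convex because its Hessian is positive semidefinite.

Now fix $\tau,s>0$. For a polynomial $R(u,z)$ on $\R^d\times\R^d$ of total degree at most $k$, define its \emph{value} and its \emph{response} by
\[
M_R(z)=\max_{\pE}\pE R(u,z),\qquad \overline R(u)=\E_\gamma R(u,su+\gamma).
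\]

\begin{definition}
The polynomial $R$ is a \emph{probe} if $\|R\|_1\le d^k$ and $\E_\gamma(M_R(\gamma)-1)_+\le e^{-\tau}$. A polynomial $f(u)$ has \emph{cost at most $\lambda$} if $f\le_k\lambda\overline R$ for some probe $R$.
\end{definition}

The value of a probe is efficiently computable and is rarely large on a centered Gaussian. A large response at $u$ means that shifting the Gaussian by $su$ raises the value. The probes form a compact convex set that contains the constants $0$ and $1$. Hence costs are subadditive, and $f\le_k\lambda$ implies that $f$ has cost at most $\lambda$.

\section{Algorithm}\label{sec:alg}

The algorithm is a random walk on candidates $\ell$, repeated many times. It has five modules: (i) \emph{trimming}; (ii) \emph{scale guessing}; (iii) \emph{probe construction}; (iv) \emph{rounding}; and (v) \emph{refitting}. The parameters are listed at the end of the section.

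\emph{Trimming.} At the start, compute $\pi\in[0,1]^n$ that maximizes $\sum_i\pi_i$ subject to $\sum_i\pi_ix_ix_i^\top\preceq(n/\mu)I$. These weights are used only for refitting.

\emph{Scale guessing.} Choose $i_0\in[n]$ and $U\in[0,1/\mu]$ uniformly. Put $\hat h=U\,|y_{i_0}-\ip{x_{i_0}}\ell|$, a guess for $\|\ell^\star-\ell\|$. The normalized residuals are $y_i'=(y_i-\ip{x_i}\ell)/\hat h$.

\emph{Probe construction.} For a frequency $\omega$, define the Fej\'er kernel and two real polynomials in $X$:
\begin{align*}
F(X)&=\frac1\omega\int_{-\omega}^{\omega}\Big(1-\frac{|\theta|}\omega\Big)e^{\ii\theta X}d\theta=\Big(\frac{\sin(\omega X/2)}{\omega X/2}\Big)^2,\\
F_y(X)&=\frac1\omega\int_{-\omega}^{\omega}\Big(1-\frac{|\theta|}\omega\Big)e^{-\ii\theta y}\ex_r(\ii\theta X)\,d\theta,
\qquad p_y(X)=F_y(X)+\frac{(\omega X)^r}{r!}+\frac{X^2}{\omega^2}.
\end{align*}
Here $r$ is even. Taylor's theorem gives, for all real $X$ and $y$,
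\begin{equation}\label{eq:sandwich}
F(X-y)+\frac{X^2}{\omega^2}\le p_y(X)\le F(X-y)+\mathrm{rem}(X),
\qquad \mathrm{rem}(X):=\frac{2(\omega X)^r}{r!}+\frac{X^2}{\omega^2}.
\end{equation}
Let $\mathcal Y=\{y:2\mu\le|y|\le2/\mu\}$, $\mathcal W=\{i:y_i'\in\mathcal Y\}$ and $f_i(u)=p_{y_i'}(\ip{x_i}u)$. Draw $\lceil e^{C\tau}\rceil$ independent standard Gaussian vectors. Call $R$ a \emph{sample probe} if $\|R\|_1\le d^k$ and the average of $(M_R-1)_+$ over these vectors is at most $2e^{-\tau}$. Solve
\begin{equation}\label{eq:sdp}
\min\sum_{i\in\mathcal W}(1-w_i)^2\quad\text{subject to}\quad w\ge0,\quad \sum_{i\in\mathcal W}w_if_i\le_k\delta\|w\|_1\overline R,\quad R\text{ is a sample probe}.
\end{equation}
This is a semidefinite program in the variables $w$ and $\|w\|_1R$. The feasible $w$ form a closed convex cone.

\emph{Rounding.} Given $R$, define
\[
\mathcal A=\{z:M_R(z)\ge2\},\qquad q(z)=\Pr[z+\gamma/\sqrt2\in\mathcal A],\qquad G(z)=\frac{\nabla\log(q(z)+e^{-\tau})}{2\sqrt\tau}.
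\]
Draw $z\sim\mathcal N(0,I/2)$. Estimate $q(z)$ and $\nabla q(z)=\sqrt2\,\E[\gamma\,\mathbf 1\{z+\gamma/\sqrt2\in\mathcal A\}]$ from $\lceil e^{Cs^2}\rceil$ draws of $\gamma$. Let $\hat u$ be the resulting estimate of $G(z)$, projected onto the unit ball.

\emph{Refitting.} Let $\mathcal T=\{i:|y_i'|\le1/(4\eta)\}$. Return a minimizer $\ell'$ of $\sum_{i\in\mathcal T}\pi_i|y_i-\ip{x_i}{\ell'}|$.

\begin{algorithm}
\caption{List-Decodable Regression by Gaussian Probing}\label{alg}
\begin{algorithmic}[1]
\Require Points $(x_i,y_i)_{i\in[n]}$; inlier fraction $\alpha$; sub-Gaussian constant $K$.
\Ensure A list $\mathcal L$.
\State Compute the trimming weights $\pi$, and set $\mathcal L\gets\{0\}$
\For{$B_0$ independent runs}
  \State $\ell\gets0$
  \For{$J$ rounds}
    \State Guess $\hat h$ and toss a fair coin \Comment{skip the round if $\hat h=0$}
    \If{heads}
      \State Draw a uniform integer $\omega\in[\omega_0,\omega_1]$, solve \eqref{eq:sdp}, and round $R$ to $\hat u$
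      \State $\ell\gets\ell+\rho\hat h\hat u$
    \Else
      \State $\ell\gets\ell'$, the result of refitting
    \EndIf
    \State Add $\ell$ to $\mathcal L$
  \EndFor
\EndFor
\State \Return $\mathcal L$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity and parameter settings.}
The global parameters are
\begin{gather*}
L=\Big\lceil C\log\frac1{\alpha\mu}\Big\rceil,\qquad v=\frac{\mu^2}{64L},\qquad \varepsilon=\frac{\sqrt v}4,\qquad \varepsilon_0=\Big(\frac\varepsilon2\Big)^3,\\
\omega_0=\Big\lceil\frac{C\sqrt L}{\mu^3}\Big\rceil,\qquad \omega_1=\Big\lceil\frac{\omega_0}\alpha\Big\rceil,\qquad \eta=\frac1{2\omega_1},\qquad\beta=\frac{\alpha^2\mu^5}2 .
\end{gather*}
The parameters that depend on $\omega$ are
\[
r=4\lceil C(\omega^2+L/v)\rceil,\qquad k=10r,\qquad\tau=Ck(k+\log d),\qquad s=\frac{C\sqrt\tau}{\varepsilon_0},\qquad\delta=\frac{\mu\omega_0}{12\omega}.
\]
Each $C$ is sufficiently large. The one in $L$ is fixed last, so that $4^{-L}\le1/\omega_1$. The step size $\rho=\sqrt\tau/(16s)$ does not depend on $\omega$. Finally,
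\[
J_0=\lceil2+8\rho^{-2}\log(1/\eta)\rceil,\qquad J=\lceil1+J_0/\beta\rceil,\qquad B_0=\big\lceil\exp\big(\Lambda\alpha^{-2}(\log d+\alpha^{-2})\big)\big\rceil .
\]
These choices give $\omega_0,\rho^{-1},J_0\le\Lambda$, $J\le\Lambda/\alpha^2$, and
\begin{equation}\label{eq:s}
s^2\le\Lambda\,\omega^2(\log d+\alpha^{-2}).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

The analysis has three layers. Lemmas~\ref{lem:couple}--\ref{lem:hermite} and Proposition~\ref{prop:cert} show that the inliers make \eqref{eq:sdp} feasible. Lemmas~\ref{lem:weights} and~\ref{lem:round} turn the solution into a step towards $\ell^\star$. Lemmas~\ref{lem:refit} and~\ref{lem:run} bound the total price of these steps over all scales.

We begin by assigning to each value of $x$ a matrix $N(x)$ that acts as its covariance. The remainder consists of a Gaussian vector and a matrix martingale. For a $3$-tensor $S$, we write $S(z)$ for the matrix obtained by contracting one index with $z$.

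\begin{lemma}\label{lem:couple}
Let $x$ be finitely supported and satisfy \eqref{eq:cx}. There are a standard Gaussian $g$, a matrix $N=N(x)$ with $0\preceq N\preceq I$, and a symmetric matrix $\Delta$ with $\|\Delta\|\le1$, defined jointly with $x$, such that for all $z\in\R^d$,
\begin{equation}\label{eq:rep}
\exp\big(\ip xz-\tfrac12z^\top Nz\big)=\E\big[\exp\big(\ip gz-\tfrac12\|z\|^2+\tfrac12z^\top\Delta z\big)\,\big|\,x\big].
\end{equation}
Moreover, $\Delta=-\int_0^\infty S_t(dW_t)$ for a Brownian motion $W$ and adapted symmetric $3$-tensors $S_t$ with $\|S_t(z)\|_F\le2(1+t)^{-3/2}\|z\|$ for all $z$.
\end{lemma}

\begin{proof}
By \cite[Proposition~3.3]{HST}, a finitely supported $x$ satisfying \eqref{eq:cx} can be coupled with $g$ so that $\E[g\mid x]=x$ and each conditional law of $g$ has a log-concave density with respect to the standard Gaussian measure.

Condition on $x$, and run stochastic localization~\cite{Eldan,LV} on this conditional law. At time $t$ the density has been multiplied by $e^{-t\|z\|^2/2}$ and by the exponential of a random affine function. Its mean $a_t$, covariance $A_t$ and centered third moment $S_t$ satisfy the standard equations
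\[
da_t=A_t\,dW_t,\qquad dA_t=S_t(dW_t)-A_t^2\,dt .
\]
We have $a_0=x$. The limit $a_\infty$ has the initial law, so we may take $g=a_\infty$.

At time $t$, the Brascamp--Lieb inequality gives $\operatorname{Var}f\le\E\|\nabla f\|^2/(1+t)$. Hence $A_t\preceq I/(1+t)$. For a symmetric matrix $Y$, it follows that $(z-a_t)^\top Y(z-a_t)$ has variance at most $4\|Y\|_F^2/(1+t)^2$. The number $\ip{S_t(z')}Y$ is the covariance of this quadratic form with $\ip{z'}z$, so Cauchy--Schwarz gives the bound on $S_t$.

The quadratic variation $Q=\int_0^\infty A_t^2\,dt$ satisfies $0\preceq Q\preceq I$. Put $N=I-A_0$ and $\Delta=A_0-Q$. Integrating the equation for $A_t$ gives the formula for $\Delta$. Since $Q$ is bounded, the exponential martingale of $\ip{a_t}z$ gives $e^{\ip xz}=\E[e^{\ip gz-z^\top Qz/2}\mid x]$. This is \eqref{eq:rep}.
\qed\end{proof}

To build probes we need a moment bound for matrix-valued Gaussian polynomials. Let $T=(T_\nu)_{\nu\in[d]^a}$ be real symmetric $D\times D$ matrices, and write $T(z)=\sum_\nu T_\nu z_{\nu_1}\cdots z_{\nu_a}$. A \emph{flattening} arranges the entries of $T$ as one matrix. Its rows carry the row index of $T_\nu$ and some coordinates of $\nu$, and its columns carry the remaining indices. The proof below follows~\cite{Buch}.

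\begin{lemma}\label{lem:chaos}
Suppose that every flattening of $T$ has norm at most $1$, and let $\Xi(z)=\E_{g'}T(z+\ii g')$. Then $\E\|\Xi(\gamma)\|^p\le D(ap)^{ap/2}$ for every even $p\ge2$.
\end{lemma}

\begin{proof}
We bound $\E\operatorname{tr}\Xi(\gamma)^p$. Use an independent $g_i'$ in the $i$-th factor. The vectors $\zeta_i=\gamma+\ii g_i'$ satisfy $\E\zeta_i\zeta_j^\top=\mathbf 1\{i\ne j\}I$. By Wick's formula, the expectation is a sum over at most $(ap)^{ap/2}$ pairings of the $ap$ tensor indices, with no pair inside a single factor.

Fix a pairing. Regard each factor as the flattening whose rows carry the indices paired with earlier factors, tensored with the identity on the pairs that straddle this factor. These $p$ matrices have norm at most $1$. Their product is a $D\times D$ matrix, and its trace is the term for this pairing. So each term is at most $D$.
\qed\end{proof}

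The next lemma gives one probe for the Gaussian part of \eqref{eq:rep} and one for the martingale part.

\begin{lemma}\label{lem:probes}
Let $P_a=H_a(\ip gu;\|u\|^2)/\sqrt{a!}$.
\begin{enumerate}
\item[(a)] Let $1\le a\le r$ and $j\le3r$. Let $O$ be a random symmetric operator on $(\R^d)^{\otimes j}$ with $\|O\|\le1$, which may depend on $g$ in any way. Then $\E[P_a\ip{u^{\otimes j}}{Ou^{\otimes j}}]$ has cost at most $\varepsilon_0^a$.
\item[(b)] For even $b$ with $2\le b\le r$, the polynomial $\E(u^\top\Delta u)^b$ has cost at most $\varepsilon_0^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta=g+\ii g'$, with $g'$ independent of everything else. Then $\E_{g'}\ip\zeta u^a=\sqrt{a!}\,P_a$. Define the real tensor $T=\E[O\otimes\zeta^{\otimes a}]/\sqrt{2^aa!}$.

Wick's formula gives $\E\|Y\zeta^{\otimes i}\|^2\le2^ii!\,\|Y\|_F^2$ for any matrix $Y$ with $d^i$ columns. By Cauchy--Schwarz,
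\[
\big|\E\,(Y\zeta^{\otimes i})^\top O\,(Y'\zeta^{\otimes(a-i)})\big|\le\sqrt{2^a\,i!\,(a-i)!}\ \|Y\|_F\|Y'\|_F .
\]
So every flattening of $T$ has norm at most $1$. With $\Xi$ as in Lemma~\ref{lem:chaos}, set
\[
R(u,z)=(13\sqrt\tau)^{-a}\ip{u^{\otimes j}}{\Xi(z)u^{\otimes j}} .
\]
Then $M_R(z)\le(13\sqrt\tau)^{-a}\|\Xi(z)\|$. Choose an even $p$ with $\tau\le ap\le3\tau$. Since $d^j\le e^\tau$ and $3/169<e^{-4}$,
\[
\E(M_R(\gamma)-1)_+\le d^j\Big(\frac{ap}{169\tau}\Big)^{ap/2}\le e^{-\tau}.
\]
The entries of $T$ are at most $1$ in absolute value. Each coordinate of $\E_{g'}(z+\ii g')^{\otimes a}$ has coefficient norm at most $(1+\sqrt a)^a$. Hence $\|R\|_1\le d^{2j+a}\le d^k$, and $R$ is a probe.

The law of $\gamma+\ii g'$ is invariant under complex phases, so $\E\,\Xi(su+\gamma)=s^aT(u)$. The polynomial in (a) therefore equals $(13\sqrt{2\tau}/s)^a\,\overline R$, and $13\sqrt{2\tau}/s\le\varepsilon_0$.

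(b) Define $\varphi(z)=\max_{\pE}(\E\pE(u^\top\Delta z)^b)^{1/b}$. By the third fact of Section~\ref{sec:probe}, $\varphi$ is a seminorm and $\varphi(z)\le\|z\|$. We first bound its Gaussian mean.

Fix $z$ and $\pE$. Put $Z_t=\int_0^tS_{t'}(z)\,dW_{t'}$, so that $Z_\infty=-\Delta z$ by the symmetry of $S_t$. Let $\psi(t)=\E\pE\ip{Z_t}u^b$. By It\^o's formula,
\[
\psi'(t)=\binom b2\E\pE\big[\ip{Z_t}u^{b-2}\|S_t(z)u\|^2\big]
\le\binom b2\E\big[\|S_t(z)\|^2\,\pE\ip{Z_t}u^{b-2}\big]
\le\binom b2\big(\E\|S_t(z)\|^b\big)^{2/b}\psi(t)^{1-2/b}.
\]
The last step is H\"older's inequality. It holds for $\pE$ because it follows from univariate polynomial inequalities in $\ip{Z_t}u$. Integrating gives
\[
\varphi(z)^2\le b\int_0^\infty\big(\E\|S_t(z)\|^b\big)^{2/b}dt .
\]
Now take $z=\gamma$, independent of $S_t$. Apply Lemma~\ref{lem:chaos} with $a=1$ and with $p$ the least even integer above $b+\log d$. It gives $(\E\|S_t(\gamma)\|^p)^{2/p}\le Cp(1+t)^{-3}$. By Jensen's inequality, $\E\varphi(\gamma)^2\le Cb(b+\log d)\le\tau$.

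Since $\varphi$ is $1$-Lipschitz, Gaussian concentration gives $(\E\varphi(\gamma)^{p'})^{1/p'}\le C_0\sqrt\tau$ for all $1\le p'\le2\tau$, with an absolute $C_0\ge1$. Set
\[
R(u,z)=(eC_0\sqrt\tau)^{-b}\,\E(u^\top\Delta z)^b .
\]
Choose a multiple $p'$ of $b$ in $[\tau,2\tau]$. Then $\E(M_R(\gamma)-1)_+\le\E M_R(\gamma)^{p'/b}\le e^{-\tau}$, and $\|R\|_1\le d^{2b}$. So $R$ is a probe. In the binomial expansion of $\E_\gamma(s\,u^\top\Delta u+u^\top\Delta\gamma)^b$, the odd terms vanish and the even terms are sums of squares. Hence $\E(u^\top\Delta u)^b\le_k(eC_0\sqrt\tau/s)^b\,\overline R$, and $eC_0\sqrt\tau/s\le\varepsilon_0$.
\qed\end{proof}

We can now compare $X=\ip xu$ with a Gaussian of variance $V=u^\top N(x)u$. For such a Gaussian, the Hermite moments of positive order would vanish. We show that their cost decays geometrically, even after reweighting by a function of $V$.

For a real polynomial $\phi$ of degree at most $2r$, let $\|\phi\|_{\mathrm B}=\max_i|\phi_i|$, where $\phi(V)=\sum_i\phi_i\binom{2r}iV^i(1-V)^{2r-i}$ is its Bernstein expansion. Raising the degree of a Bernstein expansion averages its coefficients. So a bound on the coefficients in a lower degree also bounds $\|\phi\|_{\mathrm B}$.

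\begin{lemma}\label{lem:hermite}
Let $x$ be as in Lemma~\ref{lem:couple}, and let $y$ be any random variable defined jointly with $x$. Let $\phi$ be a polynomial that depends on $y$ and satisfies $\|\phi\|_{\mathrm B}\le1$. For $0\le j\le r$, the polynomial $\E[\phi(V)H_j(X;V)]$ has cost at most $\sqrt{j!}\,\varepsilon^j$.
\end{lemma}

\begin{proof}
For $A\subseteq[2r]$, let $O_A$ be the tensor product with $N$ in the positions of $A$ and $I-N$ elsewhere. These operators are positive semidefinite and sum to the identity. So $O=\sum_A\phi_{|A|}O_A$ has norm at most $1$. Modulo $\|u\|^2-1$, the polynomial $\phi(V)$ equals $o=\ip{u^{\otimes2r}}{Ou^{\otimes2r}}$, and $1-o$ and $1+o$ are sums of squares. This settles the case $j=0$.

Take $(g,\Delta)$ conditionally independent of $y$ given $x$. Put $z=\theta u$ in \eqref{eq:rep} and compare the coefficients of $\theta^j$:
\[
\E[o\,H_j(X;V)]=\sum_{a+2b=j}\frac{j!}{\sqrt{a!}\,b!\,2^b}\,f_{a,b},\qquad f_{a,b}=\E\big[P_a\,o\,(u^\top\Delta u)^b\big].
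\]
If $a\ge b$, Lemma~\ref{lem:probes}(a) with the operator $O\otimes\Delta^{\otimes b}$ shows that $f_{a,b}$ has cost at most $\varepsilon_0^a$. If $a<b$, we use that $P_a^2(1-o^2)$ is a sum of squares on the sphere and that $\E P_a^2=\|u\|^{2a}$. Then
\[
2f_{a,b}\le_k\varepsilon_0^b\,\E[P_a^2o^2]+\varepsilon_0^{-b}\,\E(u^\top\Delta u)^{2b}\le_k\varepsilon_0^b+\varepsilon_0^{-b}\,\E(u^\top\Delta u)^{2b}.
\]
All degrees here are at most $10r=k$. By Lemma~\ref{lem:probes}(b), $f_{a,b}$ has cost at most $\varepsilon_0^b$.

In both cases the cost is at most $\varepsilon_0^{j/3}=(\varepsilon/2)^j$. Since $(2b)!\le(2^bb!)^2$, the coefficient of $f_{a,b}$ is at most $\sqrt{j!}\binom ja^{1/2}$. These coefficients sum to at most $2^j\sqrt{j!}$.
\qed\end{proof}

The following proposition takes the place of anti-concentration. A slab of width $1/\omega$ may hold much more than a $1/\omega$ share of the inliers, but only in directions where one fixed probe has a large response.

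\begin{proposition}\label{prop:cert}
Let $x$ satisfy \eqref{eq:cx}, and let $y$ be any real random variable defined jointly with $x$. Then $\Phi(u)=\E[\mathbf 1\{y\in\mathcal Y\}\,p_y(\ip xu)]$ has cost at most $C\sqrt L/(\mu\omega)\le\mu\delta/2$.
\end{proposition}

\begin{proof}
Keep $y$, and replace $x$ by its conditional expectation on a fine finite partition of $\R^d$. This preserves \eqref{eq:cx}. It changes $\Phi$ by at most $1/\omega$ in coefficient norm, because the conditional expectations converge in every $L^p$ with $p<\infty$. So we may assume that Lemma~\ref{lem:hermite} applies.

We separate large from small variances with the polynomial
\[
\chi(V)=\sum_{i\ge vr}\binom riV^i(1-V)^{r-i}.
\]
Both $\chi(V)$ and $1-\chi(V)$ are sums of squares in $u$ on the sphere. If $y\in\mathcal Y$, then $F(X-y)\le4/(\omega\mu)^2+(X/\mu)^{2L}$ for all real $X$. Together with \eqref{eq:sandwich}, this gives a univariate upper bound on $p_y$, which we multiply by $1-\chi$. We multiply the bound $p_y\le F_y+\mathrm{rem}$ by $\chi$. Adding the two,
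\begin{equation}\label{eq:split}
p_y(X)\le_k\chi(V)F_y(X)+(1-\chi(V))(X/\mu)^{2L}+\frac4{(\omega\mu)^2}+\mathrm{rem}(X).
\end{equation}
We multiply by $\mathbf 1\{y\in\mathcal Y\}$, take expectations, and bound the cost of each term.

\emph{The last two terms.} By \eqref{eq:cx} and the convexity of $z\mapsto\pE\ip zu^r$, we have $\E X^r\le_kr^{r/2}$. Likewise $\E X^2\le_k1$. So these terms cost at most $4/(\omega\mu)^2+2(e\omega/\sqrt r)^r+\omega^{-2}\le C/\omega$.

\emph{Small variance.} For $b\le L\le vr$, the nonzero Bernstein coefficients of $(1-\chi)V^b$ in degree $r+b$ are
\[
\binom ri\Big/\binom{r+b}{i+b}=\prod_{a=1}^b\frac{i+a}{r+a}\le(2v)^b\qquad(i<vr).
\]
Expand $X^{2L}=\sum_{j+2b=2L}\binom{2L}j(2b-1)!!\,V^bH_j(X;V)$. By Lemma~\ref{lem:hermite}, the second term of \eqref{eq:split} costs at most
\[
\mu^{-2L}\sum_{j+2b=2L}\binom{2L}j(4Lv)^b\big(\varepsilon\sqrt{2L}\big)^j\le\Big(\frac{\sqrt{4Lv}+\varepsilon\sqrt{2L}}\mu\Big)^{2L}\le4^{-L}\le\frac1\omega .
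\]

\emph{Large variance.} Put $\lambda=\theta^2/2$. Truncating the generating function of the $H_j$ gives
\[
\ex_r(\ii\theta X)=\sum_{j<r}\frac{(\ii\theta)^j}{j!}H_j(X;V)\,\ex_{(r-j)/2}(-\lambda V).
\]
Therefore $\chi F_y=\sum_{j<r}\phi^{(j)}(V)H_j(X;V)/j!$, with the real polynomials
\[
\phi^{(j)}(V)=\frac1\omega\int_{-\omega}^\omega\Big(1-\frac{|\theta|}\omega\Big)(\ii\theta)^je^{-\ii\theta y}\,\chi(V)\ex_{(r-j)/2}(-\lambda V)\,d\theta .
\]
For $b\le r$, the Bernstein coefficients in degree $r+b$ show that
\[
\|\chi V^b\|_{\mathrm B}\le1,\qquad
\|\chi\cdot(1-V)^b\|_{\mathrm B}\le\max_{i\ge vr}\binom ri\Big/\binom{r+b}i\le\Big(\frac r{r+b}\Big)^{vr}\le e^{-vb/2}.
\]

Let $j\le r/2$. The polynomials $\ex_{(r-j)/2}(-\lambda V)$ and $\sum_{b\le r}e^{-\lambda}\lambda^b(1-V)^b/b!$ are both truncations of $e^{-\lambda V}$. They differ in coefficient norm by at most $2\sum_{b\ge r/4}(2\lambda)^b/b!\le e^{-r}$, because $r\ge C\omega^2$. Hence
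\[
\|\chi\cdot\ex_{(r-j)/2}(-\lambda V)\|_{\mathrm B}\le\exp\big(-\lambda(1-e^{-v/2})\big)+e^{-r}\le2e^{-v\theta^2/6}.
\]
Cauchy--Schwarz gives $\sum_j(\varepsilon|\theta|)^j/\sqrt{j!}\le\sqrt2\,e^{\varepsilon^2\theta^2}$, and $\varepsilon^2=v/16$. By Lemma~\ref{lem:hermite}, the terms with $j\le r/2$ cost at most
\[
\frac3\omega\int_\R e^{-v\theta^2/10}\,d\theta\le\frac C{\omega\sqrt v}\le\frac{C\sqrt L}{\mu\omega}.
\]
For $j>r/2$ we use $\|\phi^{(j)}\|_{\mathrm B}\le\omega^je^{\omega^2/2}$. These terms cost at most $e^{\omega^2/2}\sum_{j>r/2}(e\omega^2/j)^{j/2}\le e^{-r}$.

Adding the costs gives the bound $C\sqrt L/(\mu\omega)$. It is at most $\mu\delta/2$ by the choice of $\omega_0$.
\qed\end{proof}

We turn to the data. An inlier is \emph{typical} for a unit vector $u$ if $4\mu\le|\ip{x_i}u|\le1/\mu$ and $|\xi_i|\le\sigma/\mu$. Let $r_1$ be the value of $r$ at $\omega=\omega_1$. Call the sample \emph{regular} if the following hold.
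\begin{enumerate}
\item[(R1)] For every unit $u$, at least $2\mu m$ inliers are typical for $u$.
\item[(R2)] $\sum_{i\in\mathcal I}x_ix_i^\top\preceq mI$.
\item[(R3)] Take any monomial in $x$ of degree at most $r_1$, multiplied by the indicator of any halfspace in $(x,y)$. Its average over the inliers is within $(dr_1)^{-3r_1}$ of its expectation.
\end{enumerate}
Until Theorem~\ref{thm:sample} we fix a regular sample. For the current candidate $\ell$, write
\[
h=\|\ell^\star-\ell\|,\qquad u^\star=\frac{\ell^\star-\ell}h,\qquad h_\star=\frac\sigma{\mu\eta},\qquad \mathcal B(h)=\{i\in[n]:\eta h<|\xi_i|\le h/\eta\}.
\]
The number $h_\star$ is the target error. The guess $\hat h$ is \emph{accurate} if $|\hat h/h-1|\le\mu\eta/2$. The next lemma shows that the frequency we need depends only on the band $\mathcal B(h)$, which holds the points whose true residual is comparable to $h$.

\begin{lemma}\label{lem:weights}
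Suppose that $h>h_\star$, that $\hat h$ is accurate, and that $\omega\ge\omega_0\max\{1,|\mathcal B(h)|/m\}$. With probability at least $1/2$, the solution of \eqref{eq:sdp} satisfies $\E(M_R(\gamma)-1)_+\le3e^{-\tau}$ and $\overline R(u^\star)\ge2$.
\end{lemma}

\begin{proof}
The polynomials $R$ range over an $\ell_1$-ball of radius $d^k$ and dimension at most $(2d+1)^k$. Also $|M_R(z)-M_{R'}(z)|\le\|R-R'\|_1(1+\|z\|)^k$. The radius, the dimension and the Gaussian $L^2$ norm of this Lipschitz constant are all $e^{O(\tau)}$. The uniform law for Lipschitz parametric classes~\cite[Theorems~2.7.11 and~2.14.2]{vdVW} then shows that, with probability at least $1/2$, every sample average of $(M_R-1)_+$ is within $e^{-\tau}$ of its expectation. On this event the first claim holds, and every probe is a sample probe.

Next, we have $f_i(u^\star)\ge1/2$ for every $i\in\mathcal W\setminus\mathcal B(h)$. Indeed,
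\begin{equation}\label{eq:resid}
\ip{x_i}{u^\star}=(\hat h/h)\,y_i'-\xi_i/h .
\end{equation}
If $|\xi_i|\le\eta h$, then $|\ip{x_i}{u^\star}-y_i'|\le2\eta\le1/\omega$. If $|\xi_i|>h/\eta$, then $|\ip{x_i}{u^\star}|\ge2\omega_1-4/\mu\ge\omega$. In both cases \eqref{eq:sandwich} applies.

Let $\mathcal I'$ be the set of inliers typical for $u^\star$. They have $|\xi_i|\le\sigma/\mu<\eta h$, so \eqref{eq:resid} gives $\mathcal I'\subseteq\mathcal W\setminus\mathcal B(h)$. We claim that the indicator vector of $\mathcal I'$ is feasible in \eqref{eq:sdp}.

Each coefficient of $\mathbf 1\{y'\in\mathcal Y\}p_{y'}(X)$ is a compactly supported function of $y'$ with total variation at most $\omega^{r+3}$. Since $y'$ is linear in $(x,y)$, this coefficient is a signed mixture of halfspace indicators of at most that total mass. Let $\Phi$ be the polynomial of Proposition~\ref{prop:cert} for the pair $(x,y')$. By (R3),
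\[
\Big\|\frac1m\sum_{i\in\mathcal I\cap\mathcal W}f_i-\Phi\Big\|_1\le(r+1)\,d^r\omega^{r+3}(dr_1)^{-3r_1}\le\frac1\omega\le\frac{\mu\delta}2 .
\]
Each $f_i$ is a sum of squares. So $\sum_{i\in\mathcal I'}f_i$ has cost at most $\mu\delta m\le\delta|\mathcal I'|$, which proves the claim.

The optimal $w$ is the projection of the all-ones vector onto a closed convex cone. Hence $\ip{\mathbf 1-w}{w'}\le0$ for all feasible $w'$, with equality for $w'=w$. This gives
\[
\sum_{i\in\mathcal I'}w_i\ge|\mathcal I'|\ge\mu m,\qquad\|w\|^2=\|w\|_1 .
\]
Let $w_{\rm out}\ge\mu m$ be the total weight outside $\mathcal B(h)$. By Cauchy--Schwarz, $\|w\|_1\le w_{\rm out}+\sqrt{|\mathcal B(h)|\,\|w\|_1}$, so $\|w\|_1\le2w_{\rm out}+|\mathcal B(h)|$. Evaluating the constraint of \eqref{eq:sdp} at $u^\star$ yields
\[
\overline R(u^\star)\ge\frac{w_{\rm out}}{2\delta\|w\|_1}\ge\frac1{2\delta\,(2+|\mathcal B(h)|/(\mu m))}\ge\frac{\mu}{6\delta\max\{1,|\mathcal B(h)|/m\}}\ge2 .
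\]
\qed\end{proof}

The probe now distinguishes $su^\star+\gamma$ from $\gamma$. The next lemma converts this into a direction.

\begin{lemma}\label{lem:round}
Suppose that $\E(M_R(\gamma)-1)_+\le3e^{-\tau}$ and that $\overline R(u)\ge2$ for a unit vector $u$. Then rounding returns $\hat u$ with $\ip{\hat u}u\ge\rho$ with probability at least $e^{-3s^2}$.
\end{lemma}

\begin{proof}
Markov's inequality gives $\Pr[\gamma\in\mathcal A]\le3e^{-\tau}$. A centered Gaussian polynomial $f$ of degree at most $k$ satisfies $\E|f|\ge3^{-k}(\E f^2)^{1/2}$, by hypercontractivity and H\"older's inequality. Since $\E f_+=\E|f|/2$, it follows that $\Pr[f\ge0]\ge9^{-k}/4$. Applying this to $R(u,su+\gamma)-\overline R(u)$ gives $\Pr[su+\gamma\in\mathcal A]\ge9^{-k}/4\ge4e^{-\tau/8}$.

An event $E$ of probability $q$ satisfies $\|\E[\gamma\mathbf 1_E]\|\le q\sqrt{2\log(1/q)}$, by Jensen's inequality for the moment generating function. Hence $\|\nabla q\|\le2q\sqrt{\log(1/q)}\le2\sqrt\tau\,(q+e^{-\tau})$. So $\|G\|\le1$ everywhere.

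Let $z\sim\mathcal N(0,I/2)$. Then $\E q(z)\le3e^{-\tau}$ and $\E q(z+su)\ge4e^{-\tau/8}$. With probability at least $2e^{-\tau/8}-3e^{-\tau/2}\ge e^{-\tau/8}$, we have both $q(z)\le e^{-\tau/2}$ and $q(z+su)\ge2e^{-\tau/8}$. For such $z$,
\[
\frac1s\int_0^s\ip{G(z+tu)}u\,dt\ge\frac{3\tau/8}{2s\sqrt\tau}=3\rho .
\]
So $z+tu$ lies in $\mathcal G=\{z':\ip{G(z')}u\ge2\rho\}$ for at least a $\rho$-fraction of $t\in[0,s]$. Hence some fixed $t\le s$ has $\Pr[z+tu\in\mathcal G]\ge\rho e^{-\tau/8}$.

The density of $z+tu$ relative to the law of $z$ has second moment $e^{2t^2}$. By Cauchy--Schwarz,
\[
\Pr[z\in\mathcal G]\ge\rho^2e^{-\tau/4-2s^2}\ge2e^{-3s^2}.
\]
Finally, $q+e^{-\tau}\ge e^{-\tau}$ and $d\le e^\tau$. By Chebyshev's inequality, the estimate of $G(z)$ has error at most $\rho$ with probability at least $1/2$. Projecting onto the unit ball does not increase this error.
\qed\end{proof}

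\begin{corollary}\label{cor:step}
Under the hypotheses of Lemma~\ref{lem:weights}, a probing round reduces the error to at most $(1-\rho^2/4)h$ with probability at least $e^{-3s^2}/2$.
\end{corollary}

\begin{proof}
Let $\lambda=\hat h/h\in[1/2,3/2]$. If $\ip{\hat u}{u^\star}\ge\rho$, then $\|u^\star-\rho\lambda\hat u\|^2\le1-\rho^2\lambda(2-\lambda)\le1-3\rho^2/4$.
\qed\end{proof}

Probing at every scale would make the list depend on $\|\ell^\star\|/\sigma$. Refitting avoids this, because it crosses any range of nearly empty scales in one round.

\begin{lemma}\label{lem:refit}
Let $\hat h$ be accurate and let $\sigma/\mu\le\lambda\le\eta h$. If at most $\beta n$ points satisfy $\lambda<|\xi_i|\le h/\eta$, then refitting returns $\ell'$ with $\|\ell'-\ell^\star\|\le\lambda/(2\eta)$.
\end{lemma}

\begin{proof}
By (R2), the vector that equals $1$ on $\mathcal I$ and $(1-\mu\alpha)\pi$ elsewhere is feasible for trimming. Optimality of $\pi$ gives $\sum_{i\in\mathcal I}(1-\pi_i)\le\mu m$. So the inliers typical for any given direction have $\pi$-weight at least $\mu m$.

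Let $\mathcal E=\{i:|\ip{x_i}{u^\star}|\ge1/(16\eta)\}$. Its $\pi$-weight is at most $256\eta^2n/\mu\le\beta n$. By \eqref{eq:resid}, $\mathcal E$ contains every point of $\mathcal T$ with $|\xi_i|>h/\eta$, and every point outside $\mathcal T$ with $|\xi_i|\le\lambda$.

Put $z=\ell'-\ell^\star$, and assume $z\ne0$. Split $\mathcal T$ into $\mathcal T_0=\{i\in\mathcal T:|\xi_i|\le\lambda\}$ and the rest, $\mathcal T_1$. The weight of $\mathcal T_1$ is at most $2\beta n$. The inliers in $\mathcal T_0$ that are typical for $z/\|z\|$ have weight at least $\mu m-\beta n\ge\mu m/2$. By the optimality of $\ell'$ and Cauchy--Schwarz,
\begin{align*}
0\ge\sum_{i\in\mathcal T}\pi_i\big(|\xi_i-\ip{x_i}z|-|\xi_i|\big)
&\ge\sum_{i\in\mathcal T_0}\pi_i\big(|\ip{x_i}z|-2\lambda\big)-\sum_{i\in\mathcal T_1}\pi_i|\ip{x_i}z|\\
&\ge2\mu^2m\|z\|-2\lambda n-\sqrt{2\beta/\mu}\;n\|z\| .
\end{align*}
Since $\sqrt{2\beta/\mu}=\alpha\mu^2$, we get $\|z\|\le2\lambda/(\alpha\mu^2)\le\lambda/(2\eta)$.
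\qed\end{proof}

A single round may need a frequency of order $1/\alpha$. However, each point lies in the band for only a few rounds, so the adversary cannot make many rounds that expensive.

\begin{lemma}\label{lem:run}
One run visits a point within distance $h_\star$ of $\ell^\star$ with probability at least $\exp(-\Lambda\alpha^{-2}(\log d+\alpha^{-2}))$.
\end{lemma}

\begin{proof}
Consider a round that starts with error $h>h_\star$. If $i_0$ is typical for $u^\star$, then $|y_{i_0}-\ip{x_{i_0}}\ell|/h\in[3\mu,2/\mu]$. In that case the values of $U$ that make $\hat h$ accurate form an interval of length at least $\mu^2\eta/2$. So $\hat h$ is accurate with probability at least $\alpha\mu^4\eta$. Call the round \emph{good} if $\hat h$ is accurate and the following happens.
\begin{itemize}
\item If $|\mathcal B(h)|>\beta n$, the algorithm probes with $\omega=\lceil\omega_0\max\{1,|\mathcal B(h)|/m\}\rceil$, and the conclusion of Corollary~\ref{cor:step} holds.
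\item Otherwise, the algorithm refits. For the accounting we then put $\omega=\omega_0$.
\end{itemize}
By \eqref{eq:s}, the round is good with conditional probability at least $\exp(-\Lambda\omega^2(\log d+\alpha^{-2}))$, where $\omega$ is determined by the past.

In the second case, let $\lambda$ be the least number at least $\sigma/\mu$ such that at most $\beta n$ points have $\lambda<|\xi_i|\le h/\eta$. Then $\lambda\le\eta h$, and Lemma~\ref{lem:refit} gives a new error $h'\le\lambda/(2\eta)\le h/2$. If $\lambda=\sigma/\mu$, then $h'\le h_\star$. Otherwise, by minimality, more than $\beta n$ points have $|\xi_i|\in[\lambda,h/\eta]\subseteq(\eta h',h/\eta]$.

Now take a sequence of good rounds, stopped as soon as the error is at most $h_\star$. Let $h_j$ and $\omega^{(j)}$ be the error and the frequency in round $j$. We have $h_{j+1}\le(1-\rho^2/4)h_j$, so each $|\xi_i|$ lies in at most $J_0$ of the intervals $(\eta h_{j+1},h_j/\eta]$. In every round that does not reach $h_\star$, this interval contains more than $\beta n$ of the $|\xi_i|$. So the sequence stops within $J$ rounds. The same count gives $\sum_j|\mathcal B(h_j)|\le J_0n$. Therefore
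\[
\sum_j(\omega^{(j)})^2\le4\omega_0^2\Big(J+\sum_j\frac{|\mathcal B(h_j)|^2}{m^2}\Big)\le4\omega_0^2\Big(J+\frac{J_0}{\alpha^2}\Big)\le\frac\Lambda{\alpha^2}.
\]

Divide the indicator that all rounds so far are good by the product of the lower bounds on their conditional probabilities. Stopped when the error reaches $h_\star$, this process is a submartingale that starts at $1$. By the last display it never exceeds $\exp(\Lambda\alpha^{-2}(\log d+\alpha^{-2}))$. Taking its expectation after $J$ rounds proves the lemma.
\qed\end{proof}

It remains to check regularity and to collect the bounds.

\begin{theorem}[Sample complexity]\label{thm:sample}
If $n\ge d^{\Lambda/\alpha^2}$, the sample is regular with probability at least $0.95$. If only $n\ge K^Cd\log(2/\alpha)/\alpha^3$, then with probability at least $0.95$ the conclusion of Lemma~\ref{lem:run} holds for an inefficient variant of the algorithm.
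\end{theorem}

\begin{proof}
By \eqref{eq:pz} and Chebyshev's inequality, an inlier is typical for $u$ with probability at least $5\mu-2\mu^2\ge3\mu$. These events form a class of VC dimension $O(d)$, so (R1) holds with probability $0.99$ once $m\ge Cd/\mu^2$. By \eqref{eq:cx}, $\E[xx^\top]\preceq I/4$. The standard bound for sub-Gaussian sample covariances~\cite{Ver} then gives (R2) with probability $0.99$ once $m\ge Cd$.

A monomial of degree at most $r_1$ has $L^2$ norm at most $(2r_1)^{r_1/2}$, by H\"older's inequality and \eqref{eq:cx}. By \cite[Theorem~2.14.1]{vdVW}, its largest deviation over all halfspaces has expectation at most $C(2r_1)^{r_1/2}\sqrt{d/m}$. There are at most $(d+1)^{r_1}$ monomials. So (R3) holds with probability $0.99$ once $m\ge(dr_1)^{Cr_1}$, and $r_1\le\Lambda/\alpha^2$.

For the variant, replace $f_i(u)$ in \eqref{eq:sdp} by
\[
\tfrac12\,\mathbf 1\big\{|\ip{x_i}u-y_i'|\le1/\omega\ \text{ or }\ |\ip{x_i}u|\ge\omega\big\},
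\]
and impose the inequality at every unit vector $u$ in place of $\le_k$. By \eqref{eq:sandwich} this function is at most $f_i(u)$, so Proposition~\ref{prop:cert} bounds its population version pointwise. The events involved are Boolean combinations of $O(1)$ halfspaces. Thus $m\ge Cd\omega_1^2$ inliers give a uniform deviation of at most $1/\omega_1$ with probability $0.99$, which replaces (R3). The rest of Lemma~\ref{lem:weights} uses only that the $f_i$ are nonnegative and that $f_i(u^\star)\ge1/2$ outside the band. Both remain true.
\qed\end{proof}

\begin{theorem}[Runtime]\label{thm:time}
Algorithm~\ref{alg} runs in time $\mathrm{poly}(n)\,2^{\Lambda/\alpha^4}d^{\Lambda/\alpha^2}$.
\end{theorem}

\begin{proof}
The program \eqref{eq:sdp} has size $n\,e^{O(\tau)}$. Rounding solves $e^{O(s^2)}$ semidefinite programs of size $d^{O(k)}$. Trimming and refitting take polynomial time. There are $B_0J$ rounds in all, and \eqref{eq:s} gives the bound.
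\qed\end{proof}

\begin{theorem}[Guarantee]\label{thm:main}
If $n\ge d^{\Lambda/\alpha^2}$, Algorithm~\ref{alg} outputs at most $2^{\Lambda/\alpha^4}d^{\Lambda/\alpha^2}$ vectors. With probability at least $0.9$, one of them is within $K^C\sigma\sqrt{\log(2/\alpha)}/\alpha$ of $\ell^\star$.
\end{theorem}

\begin{proof}
The list has at most $1+B_0J$ entries. The sample is regular with probability at least $0.95$. In that case, by Lemma~\ref{lem:run}, some run succeeds with probability at least $0.95$. Its error is at most $h_\star=2\omega_1\sigma/\mu$.
\qed\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the list size and the error are both close to optimal, and that moment bounds cannot replace sub-Gaussianity. We return to the original scaling, with $\E[xx^\top]\succeq I$.

\begin{theorem}\label{thm:lower}
Consider any algorithm that uses $n\ge8/\alpha$ samples, has unlimited time, and succeeds with probability at least $0.9$.
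\begin{enumerate}
\item[(a)] Let $K$ be a sufficiently large absolute constant, $\alpha\le1/20$ and $\sigma=0$. Any finite error guarantee requires lists of size $\frac12\binom d{\lfloor1/(400\alpha^2)\rfloor}$.
\item[(b)] For the same $K$, $\alpha\le1/200$ and $\sigma>0$, error below $\sigma/(400\alpha)$ requires lists of size $\Omega(2^{cd})$. This holds even for bounded noise independent of $x$.
\item[(c)] Let $\alpha\le1/10$ and $\sigma=0$, and let $d$ be a power of $4$. Replace sub-Gaussianity by the assumptions that $\E[xx^\top]=I$ and that $\E\ip xu^{2j}\le3\cdot4^{j^2}$ for all $j\ge1$ and all unit $u$. Any finite error guarantee then requires lists of size $d^{(\log_2d)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in~\cite{KKK,DKPPS}, we construct one law $P$ and a finite set $\mathcal S$ of regressors, with valid inlier laws $P_\ell$, such that $P\ge2\alpha P_\ell$ for all $\ell\in\mathcal S$. By the Chernoff bound, $n$ draws from $P$ form a valid input for a given $\ell$ except with probability $e^{-\alpha n/4}\le e^{-2}$. So the output approximates each $\ell\in\mathcal S$ with probability at least $1/2$. If the error is below half the minimum distance in $\mathcal S$, the expected list size is at least $|\mathcal S|/2$. When $\sigma=0$, rescaling $y$ makes that distance as large as we like.

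(a) Let $j=\lfloor1/(400\alpha^2)\rfloor$, and let $\mathcal S$ consist of the vectors in $\{0,1\}^d$ with exactly $j$ ones. Under $P$, the vector $x$ is uniform on $\{\pm1\}^d$ and $y$ is an independent uniform integer in $[-4\sqrt j,4\sqrt j]$. Under $P_\ell$, condition $x$ on $|\ip x\ell|\le4\sqrt j$ and set $y=\ip x\ell$.

The conditioning event is symmetric and has probability at least $15/16$. So the conditional law is centered and $O(1)$-sub-Gaussian. On the cube, $\E\ip xu^4\le3$ for unit $u$. Hence the conditional covariance is at least $(1-\sqrt{3/16})I\succeq I/2$, and we normalize by multiplying $x$ by $\sqrt2$ and dividing $\ell$ by $\sqrt2$. Finally, $dP_\ell/dP\le\frac{16}{15}\cdot9\sqrt j\le1/(2\alpha)$.

(b) By scaling we may assume $\sigma=200\alpha\le1$. Let $\mathcal S$ be a $1$-separated set of at least $2^{cd}$ unit vectors, and let $P=\mathcal N(0,I_{d+1})$. Under $P_\ell$, the coordinate $\ip x\ell$ is uniform on $[-\sqrt3,\sqrt3]$, the orthogonal part of $x$ is standard Gaussian, and $\xi$ is uniform on $[-\sigma/2,\sigma/2]$, all independently. On the support, $\ip x\ell^2+y^2\le8$. Therefore $dP_\ell/dP\le2\pi e^4/(2\sqrt3\,\sigma)\le1/(2\alpha)$.

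(c) Write $d=2^q$ with $q$ even, and index the coordinates by $\mathbb F_2^q$. Under $P$, let $x=((-1)^{f(a)})_a$ for a uniformly random polynomial function $f$ of degree at most $2$ over $\mathbb F_2$, and let $y$ be an independent sign. Let $\mathcal S$ consist of the vectors $\ell=((-1)^{f'(a)})_a/\sqrt d$ with $\deg f'\le2$. Then $|\mathcal S|=2^{1+q+\binom q2}\ge2d^{q/2}$.

Under $P_\ell$, condition on the alternating form of $f+f'$ being nonsingular, and set $y=\ip x\ell$. This event has probability $\prod_{i=1}^{q/2}(1-2^{1-2i})>0.4$. On it, $\ip x\ell$ is a normalized quadratic Gauss sum and equals $\pm1$. So $dP_\ell/dP\le5\le1/(2\alpha)$. The affine part of $f$ remains uniform, so $x$ is centered with covariance $I$.

It remains to show that $\E_P\ip xu^{2j}\le4^{j^2}$. We use the classical link with self-dual codes (see~\cite{NRS}). Write $a_1,\dots,a_{2j}\in\mathbb F_2^q$ as the rows of a matrix. The expectation $\E_P\prod_ix_{a_i}$ vanishes unless the columns span a self-orthogonal code. Such a code lies in a self-dual code of length $2j$, and there are at most $2^{2j^2}$ self-dual codes of that length. Each has an information set $A$ of size $j$ whose complement is also an information set. So a matrix with all columns in the code is determined by its rows in $A$, and also by its rows outside $A$. Summing over such matrices, Cauchy--Schwarz gives
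\[
\sum\prod_{i}|u_{a_i}|\le\Big(\sum\prod_{i\in A}u_{a_i}^2\Big)^{1/2}\Big(\sum\prod_{i\notin A}u_{a_i}^2\Big)^{1/2}\le1 .
\]
Summing over the codes finishes the proof.
\qed\end{proof}

Theorems~\ref{thm:time}, \ref{thm:main} and~\ref{thm:lower}(a) together give Theorem~\ref{thm:intro}. The instances in (a) and (b) satisfy all the assumptions of~\cite{PHA}. They show that neither the list size $O(1/\alpha)$ nor the error tending to zero with $n$, as stated in Theorem~1 of that paper, can be attained in its model.

\section{Conclusion}\label{sec:concl}

For well-conditioned covariates, sub-Gaussianity alone makes list-decodable regression tractable. The list size and the running time are both $d^{\tilde\Theta(1/\alpha^2)}$ in large dimension, while dimension-free bounds on all moments do not give a polynomial list.

Conceptually, the algorithm never certifies that the data are anti-concentrated. It certifies that every direction in which anti-concentration fails is detected by one Gaussian test, and it then uses that test to find those directions.

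Three questions remain open. The first is whether the logarithmic factors in the exponent, and the factor $2^{\Lambda/\alpha^4}$, can be removed. The latter matters only when $\log d<1/\alpha^2$. The second is whether the same exponent holds with no dependence on the condition number. The third is what happens for tails between the two regimes above, such as sub-exponential ones.

\end{document}
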